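# Large storage fleets under a fixed imbalance price stack: competition dissipates their value and call options recover it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moriarty and Palczewski proposed buying balancing energy from storage through physically covered call options, and valued these options for a store too small to affect the system. We close the feedback loop. A fleet of identical batteries, with total capacity $C$, a constant wear cost per cycle and no power limit, moves a mean-reverting imbalance of constant volatility. The price is a fixed increasing function of the imbalance, equal to its marginal cost in the absence of storage. We assume that the drift of the price changes sign once, and measure values as long-run averages.

For every $C$ we construct the competitive equilibrium from a planar differential equation and prove that it is unique among continuous schedules. The *total* value of the fleet is asymptotic to an explicit constant times $C^{-2}$: in the limit, wear consumes the whole saving. Under an additional convexity condition we also find the best possible dispatch, whose value is given by a quadrature and increases to a positive limit. Covered calls with staggered triggers and a common margin attain this limit up to $O(C^{-2})$, in an equilibrium where operators choose freely when to recharge.

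## 1 Introduction

A power system operator (SO) must keep supply and demand matched at every moment. Many SOs signal the current mismatch through the price in an energy imbalance market (EIM). Batteries can respond to this signal quickly, but they hold a limited amount of energy and wear with every cycle.

Moriarty and Palczewski (2016, 2017) proposed a contract suited to these features. A battery operator (BO) buys a unit of energy at a time of its choosing and sells a call option for a premium $p_c$. When the EIM price reaches a trigger $x^*$, the SO takes the energy and pays $K_c$. Their 2016 paper values the repeated use of this contract for a general diffusion price. It imposes two sustainability conditions: the BO makes a profit, and $p_c+K_c<x^*$.

The price in that analysis is exogenous, as it is in the treatment of puts by Szabó and Martyr (2017). The purpose of storage, however, is to change the imbalance, and hence the price. A model without this effect cannot say what a large fleet is worth to the system, or why options should be preferred to free trading. The effect is now significant. Dalton and O'Sullivan (2026) find that individual batteries in Great Britain behave consistently with price taking, while the fleet as a whole shapes the price.

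In this paper charging and discharging move the imbalance, and the price is read from a fixed price stack. We solve both the resulting market and the SO's planning problem, and compare the option contract with each.

### 1.1 Objectives

We consider identical batteries without power limits, under the hypotheses H1–H3 of Section 2. There are three aims.

**M1.** *Find the equilibrium, and the long-run value of storage, when price-taking batteries of total capacity $C$ trade freely.*

Theorem 3.2 gives the unique continuous equilibrium. It is realised by assigning each battery its own fixed buying and selling prices. Theorem 3.3 shows that the value of the whole fleet tends to zero like $C^{-2}$, and identifies the constant.

**M2.** *Find the greatest long-run value that any dispatch of the fleet can deliver.*

Under the further hypothesis H4, Theorem 3.4 gives this value by one integral. It increases to a positive limit, so the price of anarchy grows like $C^2$.

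**M3.** *Determine how much of this value can be obtained with covered calls.*

Theorem 3.5 constructs calls which satisfy both sustainability conditions and deliver a positive limiting value. Under H4 they fall short of the best dispatch by $O(C^{-2})$.

### 1.2 Methodology

The equilibrium is built from a shadow price of stored energy, which is a martingale unless the fleet is full or empty. This idea comes from competitive storage theory (Scheinkman and Schechtman, 1983; Deaton and Laroque, 1992) and from markets with transaction costs (Jouini and Kallal, 1995). Here it leads to a singular boundary value problem in the plane. Uniqueness is proved by exchanging trades between two supposed equilibria, and needs no Markov assumption.

Several studies make electricity prices depend on storage. Dumitrescu et al. (2024) obtain a price-taking equilibrium in which a quadratic penalty replaces the capacity constraint, and study the erosion of revenues numerically. Strategic storage is treated by Cruise et al. (2018), Anunrojwong et al. (2024), Jiang et al. (2026) and Hu et al. (2026). In the linear model of Anunrojwong et al., the price of anarchy tends to one as competition increases.

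In those models the price responds to current charging. In ours the effect persists until conventional plant absorbs it, as in the transient impact model of Obizhaeva and Wang (2013), and the welfare conclusion is reversed. The economic mechanism is the dissipation of a common resource (Gordon, 1954). A related effect, in which fees absorb the gains from fast arbitrage, is found by Milionis et al. (2023).

Problem M2 is a rechargeable version of the finite-fuel problem of Beneš et al. (1980). Ferrari and Koch (2021) and Koch and Vargiolu (2021) solve problems with mean reversion, price impact and one-directional control. Without the capacity constraint, two-sided ergodic control is solved by Alvarez (2018) and Kunwai et al. (2021), and Christensen et al. (2023) treat a stationary mean-field version. The reflecting bands of that theory appear here in the limit $C\to\infty$. Representing a control by a continuum of switches follows Guo and Tomecek (2008), although our switches interact through the price.

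Section 2 sets out the model and Section 3 proves the main results, with uniqueness deferred to Appendix A. Section 4 treats specific price models, Section 5 draws implications and Section 6 concludes.

## 2 Formulation and preliminary results

Let $W$ be a Brownian motion in a filtration satisfying the usual conditions. Write $Z$ for the energy shortfall of the system, $Q\in[0,C]$ for the energy held by the fleet and $X$ for the EIM price. Starting from a deterministic state,
$$dZ_t=\mu(Z_t)\,dt+\sigma\,dW_t+dQ_t,\qquad X_t=f(Z_t).\tag{1}$$
Here $-\mu$ is the output of conventional balancing plant and $f$ is the price stack.

Each unit discharged costs $c$ in wear. If a cycle multiplies capacity by $A$, as in Moriarty and Palczewski (2016), and lost capacity is replaced, then $c$ is $1-A$ times the unit replacement cost.

With $\mathcal Lg=\frac12\sigma^2g''+\mu g'$, we assume throughout:

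- **H1.** $\sigma>0$, $\mu\in C^2(\mathbb R)$, $\mu(0)=0$, and $-\theta_2\le\mu'\le-\theta_1$ for positive constants $\theta_1,\theta_2$.
- **H2.** $f\in C^3(\mathbb R)$, $f'>0$, the functions $f,f',f''$ grow at most exponentially, and $0<c<f(\infty)-f(-\infty)$.
- **H3.** For some $z^\diamond$, the price drift $\mathcal Lf$ is positive on $(-\infty,z^\diamond)$ and negative on $(z^\diamond,\infty)$.

The following hypothesis is used only where stated.

- **H4.** $\mathcal Lf/|\mu'|$ is non-increasing.

### 2.1 Diffusion notation

Put $\gamma=-2\mu/\sigma^2$, which is strictly increasing. Let $m\propto\exp(-\int_0^z\gamma)$ be the stationary density without storage and $M$ its distribution function. Let $S$ be a scale function with derivative $s=2/(\sigma^2m)$. Then $s'=\gamma s$ and $\mathcal Lg=(g'/s)'/m$.

For $l<u$ write $\Delta g=g(u)-g(l)$, and define
$$\rho=\frac{f'}{s},\qquad \beta(l,u)=\frac{\Delta f-c}{\Delta S},\qquad\kappa(l,u)=\frac{\Delta s}{\Delta S}.\tag{2}$$
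The mean time for the uncontrolled diffusion to travel from $l$ to $u$ and back is $\Delta S$. Thus $\beta$ is the profit rate of a lone battery using these thresholds.

The function $\rho$ is positive and vanishes at $\pm\infty$. Since $\rho'=m\mathcal Lf$, it increases strictly up to $z^\diamond$ and decreases strictly afterwards. The number $\kappa$ is the $dS$-average of $\gamma$ over $(l,u)$, so
$$\kappa_l=\frac{s(l)(\kappa-\gamma(l))}{\Delta S}>0,\qquad \kappa_u=\frac{s(u)(\gamma(u)-\kappa)}{\Delta S}>0.\tag{3}$$
We call the points of the curve
$$\Sigma=\{\kappa=0\}=\{(l,u):\ l<0<u,\ s(l)=s(u)\}$$
*balanced bands*. Along $\Sigma$, the spread $\Delta f$ increases from $0$ to $f(\infty)-f(-\infty)$. Hence there is a unique balanced band $P_0=(l_0,u_0)$ with $\Delta f=c$.

For $p\in\mathbb R$ put $\chi_p=\gamma(M-p)+m$. Differentiation gives
$$\big(s(M-p)\big)'=s\chi_p,\qquad\chi_p'=m|\mu'|\,s(M-p).\tag{4}$$
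As $\gamma$ increases, we have $M<m/|\gamma|$ on $(-\infty,0)$ and $1-M<m/\gamma$ on $(0,\infty)$. Consequently $\chi_p>0$ for $p\in[0,1]$. Moreover $\chi_0$ and $sM$ vanish at $-\infty$, while $\chi_1$ and $s(1-M)$ vanish at $+\infty$.

### 2.2 Fleet problem formulation

Given a price process $X$, a *strategy* is an adapted càdlàg process $\xi$ of finite variation, with values between $0$ and the relevant capacity, such that $\mathbb E\int_0^T(1+|X|)\,|d\xi|<\infty$ for every $T$. Denote its upward and downward variations by $\xi^\uparrow$ and $\xi^\downarrow$. Its profit is
$$R_T(\xi;X)=-\int_{(0,T]}X_t\,d\xi_t-c\,\xi^\downarrow_T.$$
A *schedule* is a continuous process $Q\in[0,C]$ which is a strategy for the price it generates through (1).

**DEFINITION 2.1.** A schedule $Q$ with price $X$ is a *competitive equilibrium* if
$$\mathbb E R_T(\xi;X)\le\mathbb E R_T(Q;X)$$
for every $T$ and every strategy $\xi\in[0,C]$ with $\xi_0=Q_0$ and $\xi_T=Q_T$.

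Thus a price-taking battery following $Q/C$ cannot gain from any temporary deviation. The equilibrium found below is also optimal for each battery in the long-run average sense.

### 2.3 The value of storage

We take the stack to be correctly calibrated for the system without storage. That is, with $F'=f$, the running cost of the system is, up to a constant,
$$k=-\mathcal LF.$$
This is the Poisson equation which makes $f(z)$ the long-run marginal cost of an extra unit of shortfall.

Differentiating gives $k'=|\mu'|f-\mathcal Lf$. The first term is the cost of extra conventional output priced at $f$. The second is the marginal damage done by the imbalance itself. Hypothesis H3 says that this damage has a single trough, and H4 says that it is a convex function of $-\mu$.

Below, $O(1)$ in a statement about $[0,T]$ denotes a term bounded uniformly in $T$.

**LEMMA 2.2.** *Let $Z^0$ solve (1) with $dQ=0$ and $Z^0_0=Z_0$. For every continuous $Q\in[0,C]$ of finite variation, $|Z-Z^0|\le C$. If $Q$ is a schedule, then*
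$$\mathbb E\Big[\int_0^Tk(Z_t)\,dt+cQ_T^\downarrow\Big]=-\mathbb ER_T(Q;X)+O(1).\tag{5}$$

*Proof.* The process $Z-Z^0-Q$ starts in $[-C,0]$ and has time derivative $\mu(Z)-\mu(Z^0)$. This derivative is negative when the process is above $0$ and positive when it is below $-C$. The process therefore stays in $[-C,0]$, which gives the bound.

For every $\nu$, the Lyapunov function $\cosh(\nu z)$ shows that $\sup_t\mathbb Ee^{\nu|Z^0_t|}<\infty$. The same then holds for $Z$, and Itô's formula for $F(Z)$ gives (5). ∎

These moment bounds also make all the Brownian integrals below true martingales. By (5), the saving in system cost net of wear equals the trading profit of the fleet. We call its rate
$$V(Q)=\limsup_{T\to\infty}\frac1T\,\mathbb ER_T(Q;X)$$
the *value* of the schedule.

### 2.4 Ladders of thresholds

A *ladder* is a pair of continuous, strictly decreasing functions $l<u$ on $[0,C]$. Its state space is
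$$\mathcal S=\{(z,q):\ z\ge l(q)\text{ if }q<C,\quad z\le u(q)\text{ if }q>0\}.$$
Label the batteries by $j\in(0,C)$, $j\ne Q_0$. The *threshold rule* $\xi^j$ starts at $\mathbf 1_{j<Q_0}$, switches to $1$ when $X\le f(l(j))$, and switches to $0$ when $X\ge f(u(j))$.

**LEMMA 2.3.** *From any initial state in $\mathcal S$, a ladder generates a schedule $Q$ which keeps $(Z,Q)$ in $\mathcal S$, increases only when $Z=l(Q)$, and decreases only when $Z=u(Q)$.*

*Battery $j$ is full when $Q>j$ and empty when $Q<j$, and it switches only when $Q=j$. For continuous $g$,*
$$\int_0^Tg(Q)\,dQ^\downarrow=\int_0^Cg(j)\,\xi_T^{j\downarrow}\,dj,\tag{6}$$
*and the same identity holds for upward variations.*

*Proof.* Let $\underline q$ and $\overline q$ be the inverses of $q\mapsto l(q)-q$ and $q\mapsto u(q)-q$, extended to $\mathbb R$ by the constants $0$ and $C$. They are 1-Lipschitz, and
$$\mathcal S=\{\underline q(z-q)\le q\le\overline q(z-q)\}.$$

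Given two ordered continuous barriers and a starting point between them, there is a unique continuous path between them which is non-increasing while off the lower barrier and non-decreasing while off the upper barrier (Burdzy et al., 2009). It depends causally on the barriers. This dependence is 1-Lipschitz in the supremum norm, since the distance between two such paths cannot grow while it exceeds the distance between their barriers.

Use the barriers $\underline q(U)$ and $\overline q(U)$ to define $Q$ from $U$. Picard iteration then solves $dU=\mu(U+Q)\,dt+\sigma\,dW$, and $Z=U+Q$ has the stated behaviour. The time sets $\{Z=l(Q)\}$ and $\{Z=u(Q)\}$ are closed and disjoint, so $Q$ is piecewise monotone.

For integrability, choose a smooth non-increasing $\zeta$ with $l<\zeta<u$. In Itô's formula for $(Z-\zeta(Q))^2$, the trading term is at most a negative constant times $|dQ|$. Hence the variation of $Q$ on $[0,T]$ is integrable. All trades occur at bounded prices, so $Q$ is a schedule.

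An excursion of $Q$ above $j$ either contains time $0$ or begins with $Z=l(j)$. During it, $Z\le u(Q)<u(j)$, so battery $j$ is full. Excursions below $j$ are symmetric. At a charge, $Z=l(j)$ forces $Q\ge j$, while $Q\le j$ just beforehand, so $Q=j$. Discharges are similar. Identity (6) now follows by changing variables on each monotone piece. ∎

## 3 Main results

### 3.1 The competitive equilibrium

Put $a=\rho(l)-\beta$ and $b=\rho(u)-\beta$, and let
$$\mathcal D=\{(l,u):\ l<u,\ a>0,\ b>0,\ \beta>0\}.$$
We look for a ladder which lies in $\mathcal D$ for $0<q<C$ and satisfies
$$l'(q)=-\frac{\beta}{\rho(l)-\beta},\qquad u'(q)=-\frac{\beta}{\rho(u)-\beta},\qquad 0<q<C,\tag{7}$$
$$\rho(u)=\beta\ \text{ at }q=0,\qquad\rho(l)=\beta\ \text{ at }q=C.\tag{8}$$
The equation is singular at both endpoints.

**LEMMA 3.1.** *Problem (7)–(8) has a solution for every $C>0$.*

*Proof.* On $\{l<u\}$ consider the regular system
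$$\dot l=-b,\qquad\dot u=-a\tag{9}$$
in an auxiliary time $\tau$. Inside $\mathcal D$, the substitution $dq=(ab/\beta)\,d\tau$ turns it into (7). Since $\beta_l=-s(l)a/\Delta S$ and $\beta_u=s(u)b/\Delta S$,
$$\dot\beta=-ab\kappa,\qquad\dot a=-b\,\big(\rho'(l)-a\kappa\big),\qquad\dot b=a\,\big(-\rho'(u)+b\kappa\big).\tag{10}$$

*Step 1: the boundary of $\mathcal D$.* If $b=0<a$, then $\rho(u)<\rho(l)$, so $u>z^\diamond$ and $\dot b>0$. Orbits enter $\mathcal D$ transversally at such points. In the same way they leave transversally where $a=0<b$. We call these sets the *entry arc* and the *exit arc*. Where $\beta=0$, both $a$ and $b$ are positive.

The function $h\mapsto\int(\rho-h)^+dS$ decreases strictly from $f(\infty)-f(-\infty)$ to $0$ on $(0,\max\rho)$. It therefore equals $c$ at a unique point $\beta^*$. The endpoints of $\{\rho>\beta^*\}$ form the only rest point $P^*$ of (9). Near $P^*$, the functions $(a,b)$ are local coordinates, and both brackets in (10) lie between positive constants.

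For $0<h\le\beta^*$, let $u_h$ be the right endpoint of $\{\rho\ge h\}$. Let $l_h$ be the unique point of that interval with $\int_{l_h}^{u_h}(\rho-h)\,dS=c$. The map $P(h)=(l_h,u_h)$ is continuous, parametrises the entry arc for $h<\beta^*$, and has $P(\beta^*)=P^*$.

*Step 2: every orbit leaves $\mathcal D$.* Suppose that a forward orbit stays in $\mathcal D$. Then $l$, $u$ and $\kappa$ decrease along it. If $\kappa$ remains positive, then $u>0$ and $s(l)<s(u)$, which bounds $l$. Otherwise $\beta$ eventually increases, and $\rho(l)>\beta$ bounds $l$.

As $\Delta f>c$, the orbit lies in a compact subset of $\{l<u\}$. Being monotone, it converges to $P^*$. This is impossible, because $b$ is positive and increasing in $\mathcal D$ near $P^*$.

Thus a forward orbit reaches either the exit arc or $\{\beta=0\}$ in finite time. By the symmetric argument, a backward orbit reaches either the entry arc or $\{\beta=0\}$.

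*Step 3: shooting.* Call $h\in(0,\beta^*)$ *good* if the orbit from $P(h)$ first leaves $\mathcal D$ through the exit arc. Such an orbit solves (7)–(8) with capacity $C(h)=\int ab/\beta\,d\tau$. By transversality, the good set is open and $C(h)$ is continuous on it.

Let $h$ be close to $\beta^*$, and let $a_0$ be the initial value of $a$. By (10), $a$ decreases, and the growth of $b^2$ is bounded by a constant times the fall in $a^2$. The orbit therefore stays near $P^*$ until it exits. Hence $h$ is good and $C(h)=O(a_0^2)$, which tends to $0$ as $h\uparrow\beta^*$.

On the orbit through $P_0$, the function $\kappa$ changes from positive to negative at $P_0$. Thus $\beta$ increases away from $P_0$ in both time directions, and the two halves of this orbit reach the entry and exit arcs. Its entry parameter is not good.

Let $h_c\in(0,\beta^*)$ be the largest parameter that is not good. Its orbit reaches $\beta=0$ at a finite time $\tau_1$, with $ab>0$ there. Since $\beta=O(\tau_1-\tau)$, the integral $\int^{\tau_1}ab/\beta\,d\tau$ diverges. Continuous dependence gives $C(h)\to\infty$ as $h\downarrow h_c$, and the intermediate value theorem completes the proof. ∎

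Along a solution we write $\beta(q)$ for $\beta(l(q),u(q))$, and evaluate $\Delta$ at $(l(q),u(q))$.

**THEOREM 3.2.** (Competitive equilibrium) *Assume H1–H3 and let $C>0$. Problem (7)–(8) has exactly one solution. Let $Q$ be the schedule of this ladder, started at any point of $\mathcal S$, and define $v=v(C)>0$ by*
$$\frac1v=\frac1{\beta(0)}+\int_0^C\frac{\Delta(sM)}{\Delta f-c}\,dq.\tag{11}$$

1. *The schedule $Q$ is a competitive equilibrium, and it is the only one with this initial state.*
2. *Every strategy $\xi\in[0,1]$ satisfies $\mathbb ER_T(\xi;X)\le vT+O(1)$, with equality for $Q/C$ and for each threshold rule $\xi^j$. In particular $V(Q)=Cv$.*
3. *The throughput of the fleet is*
$$\Theta:=\lim_{T\to\infty}\frac{\mathbb EQ_T^\downarrow}{T}=v\int_0^C\frac{dq}{\Delta f-c}.$$

*Proof.* Take any solution of (7)–(8). The boundary conditions and the shape of $\rho$ give $l(C)<z^\diamond<u(0)$.

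*Step 1: the shadow price.* Put $\alpha=f(l)-\beta S(l)$ and $y(z,q)=\alpha(q)+\beta(q)S(z)$. By (7) and (10),
$$\beta'=-\beta\kappa,\qquad\alpha'=-\beta s(l)-\beta'S(l).\tag{12}$$
Hence $\alpha,\beta\in C^1[0,C]$, and
$$y_z+y_q=\beta\big[s(z)-s(l)-\kappa\,(S(z)-S(l))\big].$$
This expression vanishes at $z=l(q)$ and at $z=u(q)$.

On $[l(q),u(q)]$ we have $(f-y)_z=s(\rho-\beta)\ge0$. Thus $f-y$ increases from $0$ to $c$ across this interval. Define
$$Y_t=\begin{cases}X_t,&Z_t<l(C),\\ X_t-c,&Z_t>u(0),\\ y(Z_t,Q_t),&\text{otherwise.}\end{cases}$$
Then $X-c\le Y\le X$. We have $Y=X$ when the fleet charges and $Y=X-c$ when it discharges.

The first case in the definition occurs only when $Q=C$, and the second only when $Q=0$. Therefore $Y=y(Z,Q)+r(Z)$, where
$$r=\big(f-y(\cdot,C)\big)\mathbf 1_{(-\infty,l(C))}+\big(f-c-y(\cdot,0)\big)\mathbf 1_{(u(0),\infty)}.$$
By (8), $r$ is $C^1$ and piecewise $C^2$, and $r'(Z)=0$ whenever trade occurs. In Itô's formula for $Y$, all terms in $dQ$ therefore vanish. Since $\mathcal LS=0$,
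$$Y=Y_0+\text{martingale}+K^+-K^-,$$
where
$$K_T^+=\int_0^T\mathcal Lf(Z)\mathbf 1_{Z<l(C)}\,dt,\qquad K^-_T=-\int_0^T\mathcal Lf(Z)\mathbf 1_{Z>u(0)}\,dt.$$
Both processes are non-decreasing by H3.

*Step 2: optimality.* For a strategy $\xi\in[0,1]$, the bounds on $Y$ give $R_T(\xi;X)\le-\int_0^TY\,d\xi$. Integration by parts yields
$$\mathbb ER_T(\xi;X)\le\mathbb E\big[\xi_0Y_0-\xi_TY_T+K^+_T\big].\tag{13}$$
Equality holds if $\xi$ buys only when $Y=X$, sells only when $Y=X-c$, is full when $Q=C$, and is empty when $Q=0$. The strategy $Q/C$ has these properties, and so does every $\xi^j$ by Lemma 2.3. Comparing strategies with the same endpoints shows that $Q$ is an equilibrium.

*Step 3: the profit rate.* Each cycle of battery $j$ earns $\Delta f-c$, which is bounded away from zero on the ladder. Also $\mathbb E|Y_T|$ is bounded. Hence, uniformly in $j$,
$$\mathbb E\xi^{j\downarrow}_T=\frac{\mathbb EK_T^+}{(\Delta f-c)(j)}+O(1),\qquad\mathbb EK^-_T=\mathbb EK^+_T+O(1).\tag{14}$$
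Choose $\Psi$ with
$$\Psi'=sM+s\Big(\frac{\rho}{\beta(0)}-1\Big)\mathbf 1_{(u(0),\infty)}.$$
This derivative is continuous by (8), and grows at most exponentially by Section 2.1. Almost everywhere,
$$\mathcal L\Psi=1+\mathbf 1_{(u(0),\infty)}\mathcal Lf/\beta(0).$$
Itô's formula, followed by (6) and (14), gives
$$O(1)=T-\frac{\mathbb EK_T^-}{\beta(0)}+\mathbb E\int_0^T(sM)(Z)\,dQ=T-\frac{\mathbb EK^+_T}{v}+O(1).$$
So $\mathbb EK_T^+=vT+O(1)$. Claims 2 and 3 follow from (13), (14) and (6).

*Step 4: uniqueness.* Appendix A proves uniqueness of the equilibrium. Two solutions of (7)–(8) both admit the initial state $(z,0)$ for large $z$, and so generate the same schedule from it. By Lemma 2.2 and the recurrence of $Z^0$, this schedule rises to $C$ and returns to $0$. On the way it traces out both $l$ and $u$, so the two solutions coincide. ∎

### 3.2 The value of a large competitive fleet

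The next result completes objective M1.

**THEOREM 3.3.** (Dissipation) *Assume H1–H3. With differences evaluated at $P_0=(l_0,u_0)$, put*
$$\Xi=\frac{4\pi^2(\Delta S)^2}{s(u_0)^3\,\Delta M\,\Delta(\gamma/f')},\qquad\Theta_0=\frac1{s(u_0)\,\Delta M}.$$
*As $C\to\infty$, the equilibrium of Theorem 3.2 satisfies*
$$V(Q)\sim\frac{\Xi}{C^2},\qquad\Theta=\Theta_0+O(C^{-2}).$$

*Proof.* At $P_0$ we have $\beta_l<0<\beta_u$. By (3), $(\kappa,\beta)$ are therefore $C^2$ local coordinates there.

For small $\varepsilon>0$, consider the orbit of (9) through the point $(\kappa,\beta)=(0,\varepsilon)$. Along it $\beta\ge\varepsilon$, so it joins the entry and exit arcs. It solves (7)–(8) for a capacity $C_\varepsilon$ which is continuous in $\varepsilon$.

As $\varepsilon\downarrow0$, these orbits converge uniformly in $\tau$ to the orbit through $P_0$, whose ends are transversal. They thus have bounded duration and lie in a fixed compact set. For any $\delta>0$, the function $\beta$ is bounded away from zero on their parts with $|\kappa|\ge\delta$. Those parts make bounded contributions to $\int dq$ and $\int dq/\beta$.

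Near $P_0$ put $J=\kappa_l/a+\kappa_u/b$. Equations (7) and (12) give
$$\frac{d\kappa}{dq}=-\beta J,\qquad\frac{d\beta}{d\kappa}=\frac\kappa J,\qquad J_0:=J(P_0)=\frac{s(u_0)^2}{\Delta S}\,\Delta(\gamma/f')>0.$$
On $|\kappa|\le\delta$, the ratios $J/J_0$ and $\beta/(\varepsilon+\kappa^2/(2J_0))$ are consequently as close to $1$ as we wish when $\delta$ and $\varepsilon$ are small. Letting first $\varepsilon$ and then $\delta$ tend to zero,
$$C_\varepsilon\sim\int_{\mathbb R}\frac{d\kappa}{J_0\big(\varepsilon+\kappa^2/(2J_0)\big)}=\pi\sqrt{\frac2{J_0\varepsilon}},$$
$$\int_0^{C_\varepsilon}\frac{dq}\beta\sim\int_{\mathbb R}\frac{d\kappa}{J_0\big(\varepsilon+\kappa^2/(2J_0)\big)^2}\sim\frac{C_\varepsilon}{2\varepsilon}\sim\frac{J_0C_\varepsilon^3}{4\pi^2}.$$
In particular $C_\varepsilon\to\infty$. By uniqueness, these orbits are the equilibrium ladders for all large $C$.

The measure $dq/\beta$, once normalised, concentrates at $P_0$. Since $\Delta f-c=\beta\Delta S$, formula (11) gives
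$$\frac1v\sim\frac{s(u_0)\Delta M}{\Delta S}\cdot\frac{J_0C^3}{4\pi^2}=\frac{C^3}{\Xi}.$$
This proves the first claim.

For the second, consider the function $B=(1-\Theta_0\Delta(sM))/\Delta S$ of $(l,u)$, which vanishes at $P_0$. By Theorem 3.2,
$$\Theta-\Theta_0=v\int_0^C\frac B\beta\,dq-\frac{\Theta_0v}{\beta(0)}.$$
On our orbits $\kappa^2=O(\beta)$ uniformly. Taylor's formula in the coordinates $(\kappa,\beta)$ therefore gives $B=B_1\kappa+O(\beta)$ for a constant $B_1$. This estimate also holds away from $P_0$, where $\beta$ is bounded below.

By (12), $\int_0^C\kappa/\beta\,dq=1/\beta(C)-1/\beta(0)$, which is bounded. Hence $\Theta-\Theta_0=O(vC)=O(C^{-2})$. ∎

### 3.3 Construction and verification of the optimal dispatch

We turn to objective M2. Define
$$\lambda_\infty=\max_{(l,u)\in\Sigma}\frac{\Delta f-c}{s(u)\,\Delta M}.\tag{15}$$
The ratio is negative for bands narrower than $P_0$, is positive for wider ones, and tends to zero at infinity. So $\lambda_\infty>0$, and the maximum is attained at some $P^\circ=(l^\circ,u^\circ)$.

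For $0\le\lambda\le\lambda_\infty$ and $0\le p\le1$ put
$$H(\lambda,p)=\sup_{l<u}\frac{\Delta f-c-\lambda\,\Delta\big(s(M-p)\big)}{\Delta S}.\tag{16}$$
This is the threshold problem of a lone battery facing the modified stack $f-\lambda s(M-p)$. By (4), $H\le\max\rho$. Evaluation at $P^\circ$ shows that $H>0$ when $\lambda<\lambda_\infty$.

**THEOREM 3.4.** (Optimal dispatch) *Assume H1–H4. For every $C>0$ the equation*
$$C=\int_0^1\frac{\lambda}{H(\lambda,p)}\,dp\tag{17}$$
*has a unique solution $\lambda=\lambda(C)$ in $(0,\lambda_\infty)$, and $\lambda(C)\uparrow\lambda_\infty$ as $C\to\infty$. Every schedule satisfies $V(Q)\le\lambda(C)$.*

*Equality is attained by a ladder, from any initial state in its state space. Its thresholds at level $q$ are the maximisers in (16) for the value $p=p(q)$ defined by*
$$q=\int_{p(q)}^1\frac{\lambda}{H(\lambda,p)}\,dp.$$

*Proof.* For $\lambda>0$ and real $p$, put
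$$g=f-\lambda s(M-p),\qquad\varphi=\frac{g'}s=\rho-\lambda\chi_p,\qquad\Gamma=f-\frac{\mathcal Lf}{|\mu'|},\qquad e=g-\Gamma.$$
By H4, $\Gamma'>0$. From (4) and the definition of $k$,
$$\varphi'=m|\mu'|e,\qquad e'=s\varphi-\Gamma',\qquad k'=|\mu'|\Gamma,\qquad\tfrac12\sigma^2g'+\mu g+k=-\lambda.\tag{18}$$

*Step 1: the thresholds.* Let $0<\lambda<\lambda_\infty$ and $p\in[0,1]$. Then $e=\mathcal Lf/|\mu'|-\lambda s(M-p)$ is strictly decreasing. Also $\varphi<\rho$, and $\varphi$ is somewhere positive because $H>0$. So $\varphi$ has a single peak, with $\varphi'>0$ to its left and $\varphi'<0$ to its right.

It follows that $H$ is the unique positive root of $\int(\varphi-H)^+dS=c$, and that the maximiser in (16) is determined by
$$\varphi(l)=\varphi(u)=H,\qquad\int_l^u(\varphi-H)\,dS=c.\tag{19}$$
By the implicit function theorem, $H$, $l$ and $u$ are $C^1$ in $(\lambda,p)$. Since $\varphi_p=\lambda\gamma$, differentiation gives
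$$H_p=\lambda\kappa,\qquad\varphi'(l)\,l_p=\lambda(\kappa-\gamma(l))>0,\qquad\varphi'(u)\,u_p=\lambda(\kappa-\gamma(u))<0.$$
Thus both thresholds increase strictly with $p$.

*Step 2: solving (17).* The right side of (17) is continuous and strictly increasing in $\lambda$, and tends to $0$ as $\lambda\downarrow0$. We show that it diverges as $\lambda\uparrow\lambda_\infty$.

The point $P^\circ$ maximises $\Delta f-c-\lambda_\infty\Delta(sM)$ subject to $\Delta s=0$, and the maximum is zero. The constraint has nonzero gradient. A Lagrange multiplier therefore gives a real $p^\circ$ such that, for $(\lambda,p)=(\lambda_\infty,p^\circ)$,
$$\varphi(l^\circ)=\varphi(u^\circ)=0,\qquad g(u^\circ)-g(l^\circ)=c.$$

Let $(z_1,z_2)\subset(l^\circ,u^\circ)$ be a component of $\{\varphi>0\}$. Then $e(z_1)\ge0$, and $e'<0$ wherever $\varphi\le0$. So $e>0$ and $\varphi<0$ just to the left of $z_1$. By (18), both inequalities strengthen as we move further left. Hence $\varphi$ is negative and increasing on $(-\infty,z_1)$. Similarly it is negative and decreasing on $(z_2,\infty)$. It follows that $(z_1,z_2)=(l^\circ,u^\circ)$ and that $\Delta g\le c$ for all $l<u$.

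Next write
$$\varphi=\rho-\lambda_\infty\chi_0+\lambda_\infty p^\circ\gamma=\rho-\lambda_\infty\chi_1-\lambda_\infty(1-p^\circ)\gamma.$$
If $p^\circ\le0$, then $\liminf_{z\to-\infty}\varphi\ge0$. If $p^\circ\ge1$, then $\liminf_{z\to\infty}\varphi\ge0$. Both contradict the previous paragraph. Thus $p^\circ\in(0,1)$ and $H(\lambda_\infty,p^\circ)=0$.

The function $H$ is bounded and convex in each variable separately. Therefore
$$H(\lambda,p)\le\text{const}\cdot\big(|p-p^\circ|+\lambda_\infty-\lambda\big),$$
and the integral in (17) diverges as required.

Now fix $\lambda=\lambda(C)$. We have $p(0)=1$, $p(C)=0$ and $p'=-H/\lambda$. By Step 1, the thresholds form a ladder.

*Step 3: a verification function.* We use the coordinate $x=z-q$ and the barriers $\underline q,\overline q$ of Lemma 2.3. Let $G(x,q)$ be $g(x+q)$ with $p=p(q)$. Then
$$G_q=s\varphi+\lambda sp'=s(\varphi-H),$$
which is positive exactly when $l(q)<x+q<u(q)$.

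Let $\hat q$ be the point of $[\underline q(x),\overline q(x)]$ nearest to $q$. Put $\hat z=x+\hat q$ and
$$w(x,q)=G(x,\hat q)=w(x,0)+\int_0^q(G_q)^+(x,q')\,dq'.$$
The point $\hat q$ is Lipschitz in $x$. If $\hat z$ equals $l(\hat q)$ or $u(\hat q)$, then $G_q(x,\hat q)=0$. Otherwise $\hat q$ is locally constant in $x$. In both cases $w_x=G_x(x,\hat q)$, so $w_x$ is continuous.

Define
$$\Phi(x,q)=\int_0^xw(x',0)\,dx'+\int_0^q\!\int_{-\infty}^x(G_q)^+(x',q')\,dx'\,dq'.$$
Then $\Phi\in C^{2,1}$ and $\Phi_x=w$. By (19), $0\le\Phi_q\le c$, with $\Phi_q=0$ at $z=l(q)$ and $\Phi_q=c$ at $z=u(q)$.

For large negative $x$ we have $p(\hat q)=0$, and for large positive $x$ we have $p(\hat q)=1$. By Section 2.1, $w$ and $\Phi$ therefore grow at most exponentially.

*Step 4: verification.* Using the last identity of (18) at $\hat z$,
$$\mathcal R:=\tfrac12\sigma^2w_x+\mu(z)w+k(z)+\lambda=\int_{\hat z}^z|\mu'(z')|\,\big(\Gamma(z')-w\big)\,dz'.$$
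If $z<\hat z$, then $\hat z\le l(\hat q)$, so $w-\Gamma(\hat z)=e(\hat z)>0$. As $\Gamma$ increases, $\mathcal R\ge0$. The case $z>\hat z$ is symmetric, and $\mathcal R=0$ on $\mathcal S$.

For any schedule, Itô's formula for $\Phi(Z-Q,Q)$ now gives
$$\mathbb E\Big[\int_0^Tk\,dt+cQ_T^\downarrow\Big]=-\lambda T+\mathbb E\int_0^T\Big(\mathcal R\,dt+\Phi_q\,dQ^\uparrow+(c-\Phi_q)\,dQ^\downarrow\Big)+O(1).$$
The integral on the right is nonnegative, and it vanishes for the ladder. The result follows from (5). ∎

### 3.4 Covered call options

For objective M3, suppose that batteries may buy energy in the EIM at any time but deliver it only through covered calls. Choose the *margin*
$$\omega=f(u^\circ)-f(l^\circ)-c>0,$$
which does not depend on $C$. Let $(l,u)$ be the ladder of Theorem 3.2 with $c$ replaced by $c+\omega$. The SO offers to buy options with parameters
$$x^*_j=f(u(j)),\qquad p_{c,j}+K_{c,j}=x^*_j-\omega,\qquad 0<j<C.\tag{20}$$

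Any bounded division of the total premium may be used. The total exceeds the cost $f(l(j))+c$ of a cycle, so it can be negative only when that cost is. In every cycle a BO chooses when to buy energy, when to sell an option and which option to sell, subject to the integrability condition of Section 2.2.

**THEOREM 3.5.** (Call options) *Assume H1–H3 and start in the state space of this ladder. Suppose that battery $j$ always buys energy at the price $f(l(j))$ and immediately sells option $j$.*

1. *No price-taking BO can raise its long-run average profit by deviating. This profit is positive, and every option satisfies $p_c+K_c<x^*$.*
2. *As $C\to\infty$, the resulting schedule has $V(Q)=\lambda_\infty+O(C^{-2})$.*
3. *If H4 also holds, then $0\le\lambda(C)-V(Q)=O(C^{-2})$.*

*Proof.* By Lemma 2.3, the batteries together follow the schedule of the ladder. Write $v^\omega$ and $\Theta^\omega$ for the quantities of Theorem 3.2 with wear cost $c+\omega$.

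Option $j$ is exercised at a price $X\ge x_j^*$. Its total premium net of wear is therefore at most $X-(c+\omega)$, with equality when $X=x^*_j$. Up to one outstanding premium, any policy thus earns no more than its physical trades would earn in the EIM with wear cost $c+\omega$. Cycles of zero duration lose money and can be discarded. By Theorem 3.2, the long-run profit is at most $v^\omega>0$, and the proposed policies attain it. This proves claim 1.

The margin is a transfer, and the true wear cost is $c$. Hence
$$V(Q)=Cv^\omega+\omega\Theta^\omega.$$
The balanced band with spread $c+\omega$ is $P^\circ$. Theorem 3.3 therefore gives
$$V(Q)=\frac{\omega}{s(u^\circ)\big(M(u^\circ)-M(l^\circ)\big)}+O(C^{-2})=\lambda_\infty+O(C^{-2}).$$
Under H4, Theorem 3.4 gives $V(Q)\le\lambda(C)<\lambda_\infty$, which proves claim 3. ∎

## 4 Solutions for specific EIM price models

In this section the imbalance is of Ornstein–Uhlenbeck (OU) type, with $\mu(z)=-\theta z$.

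### 4.1 OU price process

Let $f(z)=D+dz$ with $d>0$. Without storage this is the price model fitted to German data by Moriarty and Palczewski (2016). Since $\mathcal Lf=-\theta dz$, hypotheses H1–H4 hold for every $c>0$. The balanced bands are the pairs $(-u,u)$. With
$$I(u)=\int_0^ue^{\theta(u^2-z^2)/\sigma^2}\,dz,$$
we obtain
$$\Theta_0=\frac{\sigma^2}{4I\big(c/(2d)\big)},\qquad\lambda_\infty=\max_{u>0}\frac{\sigma^2(2du-c)}{4I(u)}.$$
The maximiser solves $c=2d\,(u-I/I')$, and $I(u)=u+2\theta u^3/(3\sigma^2)+O(u^5)$. As $c\downarrow0$, it follows that
$$\Xi\to\frac{\pi^2d\sigma^4}{\theta},\qquad c\,\Theta_0\to\frac{d\sigma^2}2,\qquad\lambda_\infty\to\frac{d\sigma^2}2,\qquad\omega\sim\Big(\frac{3d^2\sigma^2c}{\theta}\Big)^{1/3}.\tag{21}$$
The quadratic part of $k$ is $\theta dz^2$, and $d\sigma^2/2$ is its mean without storage. This is the whole avoidable cost of imbalance.

### 4.2 Nonlinear price stacks

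For the shifted exponential stack $f(z)=D+de^{\nu z}$ with $d,\nu>0$,
$$\mathcal Lf=d\nu e^{\nu z}\big(\tfrac12\sigma^2\nu-\theta z\big).$$
Hypotheses H1–H3 hold. The competitive value therefore tends to zero, while the value under the options (20) tends to $\lambda_\infty>0$. Hypothesis H4 fails, so we do not claim that this limit is the best possible.

For the two-sided stack $f(z)=D+d\sinh(\nu z)$, all four hypotheses hold when $\sigma^2\nu^2\le2\theta$.

## 5 Qualitative implications

A large competitive fleet does lower the running cost of the system. By (5) and Theorem 3.3, the reduction tends to $c\Theta_0>0$, but the wear bill tends to the same number. Each BO ignores the effect of its trades on the opportunities left to others, so trading continues until the spread barely covers wear.

More durable batteries do not remove this loss. In (21), the wear bill of a very large fleet tends to the whole avoidable cost even as the cost of one cycle tends to zero.

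Additional capacity can reduce total value, before any capital cost is counted, since $Cv(C)$ is positive and tends to zero. Under H4 the price of anarchy satisfies
$$\frac{\lambda(C)}{Cv(C)}\sim\frac{\lambda_\infty}{\Xi}\,C^2.$$
A single owner of the entire fleet would dispatch it efficiently, because by (5) its profit equals the saving to the system.

Finally, the inequality $p_c+K_c<x^*$ was introduced to protect the SO from a certain loss. In Theorem 3.5 it has a second role, as the margin deters wasteful cycling. A levy of $\omega$ per unit discharged in a free market produces the same schedule, and by Theorem 3.2 does so as its unique equilibrium.

## 6 Summary

We have valued a fleet of storage whose operation moves the imbalance and its price. Under H1–H3 the competitive equilibrium is unique, and its value vanishes like $C^{-2}$. Under H4 the optimal value is given by (17), and covered calls attain it up to $O(C^{-2})$.

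The welfare conclusions rely on a stack that is calibrated without storage and then held fixed, together with the conventional response. Without that calibration, the results remain valid as statements about trading profit. We have not treated discounting, power limits, efficiency losses or heterogeneous wear costs. It also remains open whether calls alone can attain $\lambda(C)$ exactly at finite capacity.

## Appendix A Uniqueness of the equilibrium

Let $Q$ and $\tilde Q$ be equilibria with the same initial state, one of which is generated by a ladder. We do not specify which, so the argument applies in either order. Write $\delta Q=Q-\tilde Q$, and similarly $\delta Z$ and $\delta X$. Put
$$N=\delta Q-\delta Z=-\int_0^\cdot\big(\mu(Z)-\mu(\tilde Z)\big)\,dt.$$
The derivative of $N$ has the sign of $\delta Z$ and has modulus at most $\theta_2|\delta Z|$. We show that if $\delta Q$ became much larger than $|N|$, the two fleets could profit by exchanging some trades.

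*Step 1: localisation.* Fix $R>|Z_0|+C+|l(C)|+|u(0)|$, and let $T_R$ be the first time that $|Z^0|=R$. For $\varepsilon>0$ put
$$\tau=T_R\wedge\inf\{t:|N_t|=\varepsilon\}.$$
Let $\bar\tau$ be the first time by which $Z^0$ has visited both $R$ and $-R$ after $\tau$. It is finite by recurrence. By Lemma 2.2, the ladder schedule equals $0$ and $C$ at these two visits. Hence $\delta Q\le0$ at some time in $[\tau,\bar\tau]$.

Given $\mathcal F_\tau$, the probability that $Z^0$ reaches $z>R$ before $\bar\tau$ is at most
$$\frac{S(R)-S(-R)}{S(z)-S(-R)}.$$
This has Gaussian decay in $z$, and a similar bound holds on the left. Therefore
$$\bar f=\sup\Big\{f'(z):\ |z|\le C+\max_{t\le\bar\tau}|Z^0_t|\Big\}$$
satisfies $\mathbb E[\bar f\mid\mathcal F_\tau]\le\Lambda$ for a constant $\Lambda$ independent of $\varepsilon$. Let $\underline f=\min_{|z|\le R+C}f'(z)$, and fix $L>1+3\Lambda/\underline f$.

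*Step 2: the exchanged trades.* Define
$$B_t=\varepsilon\wedge\Big(\max_{t'\le t\wedge\tau}\delta Q_{t'}-L\varepsilon\Big)^+,\qquad E_t=\int_0^t\mathbf 1_{\delta Z\le3\varepsilon}\,d(\delta Q)^\downarrow.$$
Let $\eta$ be the Skorokhod reflection of $B-E$ at zero. Then $0\le\eta\le\varepsilon$ and $d\eta=dB-dE'$, where $0\le dE'\le dE$ and $dE'=dE$ on $\{\eta>0\}$. Since $dB\le d(\delta Q)^\uparrow$, we have $d\eta=\vartheta\,d(\delta Q)$ with $0\le\vartheta\le1$.

We claim that
$$\eta\le(\delta Q)^+.\tag{A.1}$$
Suppose $\eta_t>0$, and let $t_0$ be the last point of the support of $dB$ in $[0,t]$. Then $\delta Q_{t_0}\ge L\varepsilon$ and $|N_{t_0}|\le\varepsilon$. On $[t_0,t]$ the process $\eta$ is non-increasing and positive, so $E_t-E_{t_0}\le\varepsilon$.

The process $n=\min(\delta Q,N)=\delta Q-(\delta Z)^+$ is continuous and of finite variation, with
$$dn=\mathbf 1_{\delta Z\le0}\,d(\delta Q)+\mathbf 1_{\delta Z>0}\,dN\ge-dE.$$
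Thus $n\ge-2\varepsilon$ on $[t_0,t]$, and so $\delta Z\le\delta Q+2\varepsilon$ there. On this interval, every fall of $\delta Q$ below the level $\varepsilon$ is therefore matched by an equal fall of $\eta$.

If $\delta Q_t<\varepsilon$, apply this from the last time at which $\delta Q=\varepsilon$. It gives $\eta_t\le\varepsilon-(\varepsilon-\delta Q_t)=\delta Q_t$. If $\delta Q_t\ge\varepsilon$, the same inequality is immediate. This proves (A.1).

Since $B$ is constant after $\tau$, Step 1 and (A.1) show that $\eta=0$ from time $\bar\tau$ onwards. In particular $E'_\infty=B_\tau$.

*Step 3: comparison of profits.* By (A.1), the processes $Q-\eta$ and $\tilde Q+\eta$ take values in $[0,C]$. Their increments are
$$(1-\vartheta)\,dQ+\vartheta\,d\tilde Q\qquad\text{and}\qquad\vartheta\,dQ+(1-\vartheta)\,d\tilde Q.$$
By convexity, their combined wear does not exceed that of $Q$ and $\tilde Q$.

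Use these processes as deviations on $[0,T)$, with a jump at $T$ to restore $Q_T$ and $\tilde Q_T$. Adding the two inequalities of Definition 2.1 gives
$$\mathbb E\Big[\int_0^T\delta X\,d\eta-(\delta X_T+c)\,\eta_T\Big]\le0.$$
The total variation of $\eta$ is at most $2\varepsilon$, and $|\delta X|\le2C\bar f$ up to $\bar\tau$. Letting $T\to\infty$, dominated convergence gives $\mathbb E\int_0^\infty\delta X\,d\eta\le0$.

On the support of $dB$ we have $\delta Z\ge(L-1)\varepsilon$, and on the support of $dE'$ we have $\delta Z\le3\varepsilon$. As $B_\tau$ is $\mathcal F_\tau$-measurable,
$$0\ge\varepsilon\,\mathbb E\big[B_\tau\big((L-1)\underline f-3\bar f\big)\big]\ge\varepsilon\big((L-1)\underline f-3\Lambda\big)\,\mathbb EB_\tau.$$
Hence $B_\tau=0$ almost surely. That is, $\delta Q\le L\varepsilon$ on $[0,\tau]$.

*Step 4: conclusion.* Apply this for all rational $\varepsilon>0$ and for both orderings of the equilibria. Almost surely,
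$$|\delta Q_t|\le L\max_{t'\le t}|N_{t'}|,\qquad t\le T_R.$$
It follows that
$$|N_t|\le\theta_2(L+1)\int_0^t\max_{t''\le t'}|N_{t''}|\,dt',\qquad t\le T_R.$$
Gronwall's inequality gives $N=0$, and hence $\delta Q=0$, on $[0,T_R]$. Letting $R\to\infty$ shows that $Q=\tilde Q$. ∎
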